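# Reshuffling the Queues: Concentration, Confidence, and Optimality in Offline Bandit Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The queue replay evaluator of Mandel et al. (2015) scores a bandit algorithm by feeding it logged rewards from one queue per arm. Its authors suggest reshuffling the queues and averaging many replays. These replays all share the same data, so how much accuracy does reshuffling buy? We show that if each replay leaves a fixed fraction of every queue unread, the average satisfies Hoeffding and Bernstein inequalities. The variance proxy is the largest *expected* fraction of a queue that the algorithm consumes, with no further dependence on the horizon or the number of arms. We also give a finite-sample confidence interval that can be computed from the replays. Finally, a refined bound is optimal for every algorithm, every continuous environment and every confidence level, in the worst case over bounded scores: with slightly more data, reshuffled replay comes within a constant factor of any evaluator. If the queues may be read to the end, the guarantees fail even when no replay runs out of data.

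## Introduction

Before a learning algorithm is deployed, one would like to know from old data how it will behave. The queue replay evaluator (Mandel et al. 2015) offers a simple way to find out. It sorts the logged rewards into one queue per arm and answers each pull from the matching queue. One replay is only one random run of the algorithm, so it stays noisy however large the log is. Mandel et al. therefore propose re-randomizing the queues between replays, and they report averages over 1000 replays. Their theorem concerns only the bias, which leaves three questions about this average.

First, how accurate is it? The average is a multi-sample U-statistic, and the classical inequality for such statistics (Hoeffding 1963) charges each queue for the largest number of items the algorithm could take from it. This is a poor fit for bandits, where almost any arm might receive most of the pulls but few arms do in any one run. We would like to pay only for expected pulls. The obstacle is adaptivity: an unusual feature of the log could lead every replay to the same misleading queues.

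Second, can the accuracy be read off the replays? Expected pulls depend on the unknown environment. Mandel et al. advise checking that nearly all replays finish, but this says nothing about sampling error in the log.

Third, could another evaluator do better? Replay ignores the algorithm's code and never extrapolates past the end of a queue. An evaluator built for one algorithm might do both.

We answer all three questions. The main tool is a version of the bandit divergence decomposition in which the alternative is any shuffle-invariant distribution of logs, with arbitrary dependence within and between queues (Theorem 1). It gives exponential concentration governed by expected pulls (Theorem 2) and an empirical confidence interval (Theorem 3). We then prove a matching lower bound (Theorem 4), and show that leaving part of each queue unread is necessary (Proposition 5). Complete proofs are in the appendix.

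## Background

There are $N$ arms, and arm $i$ has an unknown reward distribution $\nu_i$ on $[0,1]$. An algorithm ALG is any measurable rule that chooses arms using past observations and an independent random seed. Run online for $T\ge1$ steps, it produces a history $Z=(I_1,r_1,\dots,I_T,r_T)$ in which arm $i$ is pulled $L_i$ times.

A *score* is a function $f(Z)\in[0,1]$. Examples are the reward at time $t$, the average reward, and the indicator that ALG ends on a given arm. We want to estimate $\theta=\mathbb E f(Z)$.

The log $X$ has one queue per arm. Queue $i$ holds $n_i$ draws from $\nu_i$, and all draws are independent. We write $P$ for the law of $X$. The lengths $n_i$ are fixed. This covers any logging policy that ignores the rewards, known or not, by conditioning on the lengths. It also covers an adaptive policy that is certain to pull each arm $i$ at least $n_i$ times, if we keep the first $n_i$ rewards.

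We write $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ for the squared Hellinger distance, and use the standard inequalities $\mathrm{TV}\le H$ and $H^2\le \mathrm{KL}$.

## Reshuffled Queue Replay

Algorithm 1 is the evaluator of Mandel et al. with one change: a replay may take at most $m_i\ge1$ items from queue $i$. We require that, for some integer $k\ge1$,

$$n_i\ \ge\ m_i+2\lceil m_i/k\rceil\qquad\text{for all } i. \tag{1}$$

For $k=1$ a replay may use a third of each queue, and for large $k$ it may use almost all of a long queue. No data is discarded, because each shuffle leaves different items unread. Throughout, $C_k=143(k+1)^2(k+2)$.

**Algorithm 1** One Reshuffled Replay

```
1: Shuffle each queue uniformly and independently
2: Start ALG with a fresh seed
3: for t = 1 to T do
4:     Get arm I from ALG
5:     if m_I items have already been taken from queue I then
6:         halt with score 0
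7:     Give ALG the next item of queue I
8: return the score f of the history
```

Let $\bar f$ be the score of a replay and $\bar L_i$ the number of items it takes from queue $i$. Let $\widehat{\mathbb E}$ denote the average over shuffles and seeds with the log held fixed. The estimator is

$$\hat\theta=\widehat{\mathbb E}\bar f .$$

Averaging $B$ replays computes $\hat\theta$ to within $\sqrt{u/(2B)}$ with probability at least $1-2e^{-u}$. Since $B$ costs no data, we study $\hat\theta$ itself.

When the log is random, a replay is distributed as an online run halted at the caps. Hence $\bar\theta=\mathbb E\hat\theta$ satisfies

$$0\le\theta-\bar\theta\le\pi(m),\qquad\text{where } \pi(m)=\Pr(L_i>m_i\text{ for some }i). \tag{2}$$

To bound $\hat\theta-\bar\theta$, we condition the log on a large deviation. The conditioned law is no longer a product measure, but it is still *shuffle-invariant*, meaning unchanged by permutations within each queue. For a law $Q$ of logs, let $Q_Z$ be the law of the history when an algorithm is replayed on a log drawn from $Q$.

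**Theorem 1.** *Assume (1), and let $Q$ be shuffle-invariant with $\mathrm{KL}(Q\|P)<\infty$. There are weights $w_i\ge0$ with*

$$\sum_i n_iw_i\le C_k\,\mathrm{KL}(Q\|P)$$

*such that the following holds for every algorithm, including one that stops at a time of its choosing. If the algorithm takes $\bar L_i\le m_i$ items from each queue $i$, then*

$$H^2(P_Z,Q_Z)\le\sum_i w_i\,\mathbb E_P\bar L_i .$$

Thus each queue has a fixed price per pull, as it would if $Q$ came from another bandit environment. No adaptive strategy can exploit the dependence in $Q$ to gain information more cheaply.

The proof deals each queue in small blocks, with one spare item per block. When the algorithm opens a block, we bias the deal so that the items have exactly their true distribution and are *independent of all unopened blocks*. The algorithm then learns nothing about the rest of the log, so it cannot steer toward the blocks where biasing is expensive. A reserve of items outside the blocks bounds the total price.

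**Concentration** Define

$$\rho=\max_i\frac{\mathbb E L_i}{n_i},\qquad \kappa_n(u)=\max_{\lambda}\ \mathbb E\min\Big\{1,\ \Big(u\sum_i\lambda_i\frac{L_i}{n_i}\Big)^{1/2}\Big\},$$

where $\lambda$ ranges over probability vectors on the arms. Jensen's inequality gives $\kappa_n(u)\le\sqrt{\rho u}$. Informally, the log cannot exclude a change of size $\sqrt{u\lambda_i/n_i}$ in each arm $i$, and $\kappa_n(u)$ measures how visible such changes would be in one run of ALG.

**Theorem 2.** *Assume (1), and let $\sigma^2=\operatorname{Var}\bar f$ be the variance of one replay on a random log. For every algorithm, score, environment and $u>0$, with probability at least $1-2e^{-u}$,*

$$|\hat\theta-\bar\theta|\le\min\Big\{\sqrt{C_k\rho u},\ \ \ 2\sigma\sqrt{C_k\rho u}+C_k\rho u,\ \ \ 20\sqrt{C_k}\,\kappa_n(u)\Big\}.$$

The first two bounds are Hoeffding's and Bernstein's inequalities for an average of order $1/\rho$ independent runs. So, apart from the bias in (2), a reshuffled log is worth at least that many online deployments.

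The third bound can be much smaller. Suppose ALG uses a third of one queue with probability $p$, and otherwise touches only very long queues. Then $\sqrt\rho$ has order $\sqrt p$, while $\kappa_n(1)$ has order $p$.

**Confidence intervals** Let $\hat\pi$ be the fraction of replays that halt. Define $\hat\rho$ and $\hat\kappa_n(u)$ like $\rho$ and $\kappa_n(u)$, with $\widehat{\mathbb E}$ and $\bar L_i$ in place of $\mathbb E$ and $L_i$. All three depend only on the log and on black-box runs of ALG.

**Theorem 3.** *Assume (1), let $u>0$, and put $\hat\varepsilon=20\sqrt{C_k}\,\hat\kappa_n(u)\le20\sqrt{C_k\hat\rho u}$. With probability at least $1-2e^{-u}$,*

$$\hat\theta-\hat\varepsilon\ \le\ \theta\ \le\ \hat\theta+\hat\pi+\hat\varepsilon .$$

This completes the advice of Mandel et al. Besides counting the replays that finish, one should record the average fraction of each queue that a replay consumes. The proof rests on the fact that the weights in Theorem 1 do not depend on the algorithm, which lets us count pulls under $Q$ instead of $P$.

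## Optimality of Reshuffled Replay

By (2) and Theorem 2, the error has a sampling term $\kappa$ and an overflow term $\pi$. Both are unavoidable, separately for each algorithm. In the next theorem an *evaluator* is any randomized function of a log with $m_i$ rewards from each arm $i$. It may be designed with full knowledge of ALG, the score and the candidate environments.

**Theorem 4.** *Fix an algorithm, a horizon, an environment $\nu$, lengths $m_i\ge1$ and $u\ge1$. Let $\kappa=\kappa_m(u)$ and $\pi=\pi(m)$, both computed in $\nu$. In each case below there are a $\{0,1\}$-valued score and a finite set of environments containing $\nu$ such that every evaluator, in some environment of the set, errs by at least $\varepsilon$ with probability at least $e^{-u}/4$.*

*(a) If no $\nu_i$ has atoms, we may take*

$$\varepsilon=(\kappa+\pi)/50 .$$

*Moreover, for any $\eta>0$ the environments can be chosen $\eta$-close to $\nu$ in two senses. The distribution function of each arm changes by at most $\eta$, and the law of ALG's arm sequence changes by at most $\eta$ in total variation.*

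*(b) If every $\nu_i$ has variance at least $v>0$, we may take*

$$\varepsilon=\frac{v\kappa}{80\log(2/\kappa)} .$$

The $\kappa$ term comes from tilting the arms along the maximizing $\lambda$. For the $\pi$ term, we hide a pattern in the low-order digits of the rewards that appears in $m_i+1$ samples but not in $m_i$.

To compare the bounds, fix a failure probability $\alpha\le1/12$ and put $u=\log(1/(4\alpha))$. Then $u\ge1$ and $\log(2/\alpha)\le3u$. Give Algorithm 1 caps $m_i$ and queues of length $m_i+2\lceil m_i/k\rceil\le(1+2/k)m_i+2$. With probability at least $1-\alpha$, its error is at most

$$20\sqrt{3C_k}\,\kappa_m(u)+\pi(m).$$

Across the environments in part (a), $\kappa_m(u)$ and $\pi(m)$ change by at most $\eta$. So for continuous rewards, **reshuffled replay with a fraction $2/k$ more data is within a factor $O(k^{3/2})$ of every evaluator**. The factor does not depend on the algorithm, environment, horizon, number of arms, queue lengths or confidence level.

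This optimality is in the worst case over scores, and a particular score may be easier to estimate. The hard scores are nevertheless of the kind Mandel et al. consider. Add two arms with constant rewards 0 and 1, and let ALG finish by pulling the arm named by $f$. Then $f$ is the reward at time $T+1$.

## Examples

**Many similar arms** Suppose all $N$ arms have the same distribution and ALG treats them symmetrically, so that $\mathbb EL_i=T/N$. Suppose also that ALG can give half its pulls to one arm, as greedy and explore-then-commit methods typically can. Take $n_i=3T$ and $m_i=T$.

Then $\pi(m)=0$ and $\rho=1/(3N)$, so reshuffled replay is exactly unbiased and has error $O(\sqrt{u/N})$. Hoeffding's tail bound at deviation $t$ is no better than $2e^{-12t^2}$, whatever the value of $N$. Rejection sampling on a uniform log of the same size produces about three complete runs.

**Reading a queue to the end** One might expect the caps to be unnecessary as long as no replay runs out of data. They are necessary.

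**Proposition 5.** *For all integers $n,d\ge1$ there is an instance in which every queue has length at least $n$, the caps are $m_i=n_i$, no replay ever halts, and $\rho\le(5/6)^d$, yet $|\hat\theta-\theta|=1/2$ with probability one.*

In this instance ALG reads few queues but reads each of them completely, so shuffling changes nothing.

## Related Work

**Evaluating learning algorithms offline** Per-arm queues were used for delayed feedback by Joulani, György, and Szepesvári (2013) and turned into an evaluator by Mandel et al. (2015). Mandel et al. (2016) extend such evaluators to reinforcement learning and obtain unbiasedness with finite data. Li et al. (2011) prove a deviation bound for replay of a fixed policy, and show that one replay of a learning algorithm need not concentrate. Dudík et al. (2012) average replays that use disjoint data. Nicol, Mary, and Preux (2014) reuse data by bootstrapping, but their theorems assume a fixed policy.

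The closest recent work is that of Praharaj et al. (2026), who build confidence intervals for black-box algorithms from a fitted simulator. They allow adaptive logging policies that we do not cover, and their guarantee is asymptotic in the size of the log. Theorem 3 holds at every sample size and needs no reward model.

**U-statistics** For an algorithm that never exceeds the caps, the argument of Hoeffding (1963) gives

$$\Pr(|\hat\theta-\theta|\ge t)\le2\exp\big(-2t^2\min_i\lfloor n_i/m_i\rfloor\big).$$

Under (1), Theorem 2 recovers this up to the constant and replaces the worst case $m_i$ by $\mathbb EL_i$. We know of no earlier exponential inequality of this kind for adaptively computed kernels.

**Decision trees** The quantity $\rho$ is an analogue of the *revealment* $\delta$ of a decision tree, the largest probability with which it reads any given bit. Schramm and Steif (2010) prove that the level-$j$ Fourier weight of the computed function is at most $j\delta\|f\|_2^2$. For bounded $f$, the noise-smoothed function $T_{1/3}f$ therefore has variance $O(\delta)$.

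Theorem 2 strengthens this consequence to sub-Gaussian tails with variance proxy $O(\delta)$. Take $m_i=1$ and $n_i=3$, note that $T_{1/3}f$ is the conditional expectation of $\hat\theta$ given the first item of each queue, and apply Jensen's inequality to the moment generating function. Bansal, Lovett, and Sinha (2026) also obtain concentration from averaged coordinate weights, but they need Lipschitz-type certificates and pay for their $\ell_1$ norm. Proposition 5 uses a balanced function of small revealment, as studied by Benjamini, Schramm, and Wilson (2005).

**Techniques** For product alternatives, the KL form of Theorem 1 is the usual divergence decomposition (Lattimore and Szepesvári 2020, Lemma 15.1). Deriving concentration from a sequential coupling is the method of Marton (1996), and related couplings appear in the entropic form of reverse hypercontractivity (Beigi and Nair 2016). Keeping the unread input independent of the tree is in the spirit of the hybrid argument of O'Donnell et al. (2005). Lemma 1 is a known Hellinger chain rule (Jayram 2009; Foster et al. 2024), which we reprove with a weaker constant. Lemma 3 adapts the stopping argument of Lenglart (1977). The overflow lower bound uses the secret sharing scheme of Shamir (1979).

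## Conclusion

Reshuffling turns queue replay into an evaluator with exponential concentration and finite-sample confidence intervals, provided that each replay leaves part of every queue unread. Its error is governed by the pulls the algorithm typically makes. For continuous rewards and worst-case scores, that error is optimal algorithm by algorithm.

Three limitations remain. Our constants are large, so Theorem 3 would need sharpening before use on a log of a few thousand rewards. For discrete rewards, our lower bound matches only the sampling term, up to a logarithm and the variance factor. Finally, we do not treat queue lengths that depend on the logged rewards.

## Appendix

### Two lemmas on Hellinger distance

**Lemma 1.** *Let $R$ and $R'$ be laws of a finite sequence. Let $h_t$ be the Hellinger distance between their conditional laws for term $t$ given the earlier terms. Then $H^2(R,R')\le13\,\mathbb E_R\sum_th_t^2$.*

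*Proof.* Work under $R$. Let $z_t$ be the square root of the conditional likelihood ratio of $R'$ to $R$ at step $t$. Then

$$H^2(R,R')=2\,\mathbb E\Big[1-\prod_tz_t\Big],\qquad \mathbb E[1-z_t\mid\text{past}]=\frac{h_t^2}2,\qquad \mathbb E[(1-z_t)^2\mid\text{past}]\le h_t^2 .$$

Put $S=\sum_t(z_t-1)$, $V=\sum_t(z_t-1)^2$ and $\beta=\mathbb E\sum_th_t^2$. Then $\mathbb E[-S]=\beta/2$ and $\mathbb EV\le\beta$. The drift of $S$ is nonpositive, so $S$ is at most its martingale part, and hence $\mathbb ES_+^2\le\beta$. We claim that

$$1-\prod_tz_t\le-S+S_+^2+5V .$$

If every $z_t\ge1/2$, the left side is at most $-\sum_t\log z_t\le-S+V$, since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Otherwise $V\ge1/4$. As $-S+S_+^2\ge-1/4$, the right side is then at least 1. This proves the claim, and taking expectations gives $H^2(R,R')\le2(\tfrac12+1+5)\beta$. ∎

For $\ell\ge1$, let $K$ be the kernel that shuffles a block of $\ell+1$ items uniformly and outputs the first $\ell$.

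**Lemma 2.** *Let $\nu$ be a distribution on $[0,1]$, and let $q\ll\nu^{\ell+1}$ be a probability measure. There is a kernel $K_q$, depending measurably on $q$, that maps $q$ to $\nu^\ell$ and satisfies*

$$\int H^2\big(K_q(\cdot\mid x),K(\cdot\mid x)\big)\,q(dx)\le11(\ell+1)\,H^2(q,\nu^{\ell+1}).$$

*Proof.* In this proof let $X\sim\nu^{\ell+1}$ and $Y\sim K(\cdot\mid X)$, so that $Y\sim\nu^\ell$. Expectations and densities refer to their joint law. Put

$$a=\sqrt{dq/d\nu^{\ell+1}}-1,\qquad \epsilon^2=\mathbb Ea^2=H^2(q,\nu^{\ell+1}).$$

Since $\mathbb E(1+a)^2=1$, the function $a_0=a+\epsilon^2/2$ has mean zero.

*Solving the linearized problem.* For any square-integrable $\psi$, the function $\mathbb E[\psi(Y)\mid X]$ is a U-statistic of order $\ell$ on $\ell+1$ independent samples. Its variance is therefore at most $\frac{\ell}{\ell+1}\operatorname{Var}\psi(Y)$ (Hoeffding 1948). It follows that the positive self-adjoint operator $\Pi\phi=\mathbb E[\mathbb E[\phi(X)\mid Y]\mid X]$ has norm at most $\ell/(\ell+1)$ on mean-zero functions.

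Let $\phi=(I-\Pi)^{-1}a_0$ and $g=\phi(X)-\mathbb E[\phi(X)\mid Y]$. Then

$$\mathbb E[g\mid Y]=0,\qquad\mathbb E[g\mid X]=a_0,\qquad\tau^2:=\mathbb Eg^2=\langle\phi,a_0\rangle\le(\ell+1)\epsilon^2 .$$

*Making the marginals exact.* Let $\Gamma_0$ be the measure with density $(1+g)^2$. Its mass is $1+\tau^2$. Its $Y$-marginal has density $1+\mathbb E[g^2\mid Y]$, and its $X$-marginal has density

$$1+2a_0+\mathbb E[g^2\mid X]\le(1+a)^2+\epsilon^2+\mathbb E[g^2\mid X].$$

Multiply $\Gamma_0$ by the largest $[0,1]$-valued function of $x$ that makes its $X$-marginal at most $q$. This removes mass at most $\epsilon^2+\tau^2$. Then do the same in $y$ to make the $Y$-marginal at most $\nu^\ell$, which removes at most $\tau^2$.

The two marginals now fall short of $q$ and $\nu^\ell$ by measures of equal mass, at most $\epsilon^2+\tau^2$. If that mass is positive, add the product of these two measures divided by it. The result is a coupling $\Gamma$ of $q$ and $\nu^\ell$ with

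$$H^2(\Gamma,\Gamma_0)\le\|\Gamma-\Gamma_0\|_1\le2\epsilon^2+3\tau^2 .$$

*Bounding the cost.* The measure $q\otimes K$ has density $(1+a)^2$. Since $1+a\ge0$ and $\mathbb E[ga]=\operatorname{Var}a\ge0$,

$$H^2(\Gamma_0,q\otimes K)=\mathbb E\big(|1+g|-(1+a)\big)^2\le\mathbb E(g-a)^2\le\tau^2+\epsilon^2 .$$

The triangle inequality gives $H^2(\Gamma,q\otimes K)\le6\epsilon^2+8\tau^2\le11(\ell+1)\epsilon^2$.

Let $K_q$ be the conditional law of $Y$ given $X$ under $\Gamma$. Both $\Gamma$ and $q\otimes K$ have first marginal $q$, so $H^2(\Gamma,q\otimes K)$ equals the integral in the statement. Each step of the construction is measurable in $q$. ∎

### Proof of Theorem 1

*Blocks and reserve.* Let $b_i=\lceil m_i/k\rceil$. Divide the first $m_i+b_i$ positions of queue $i$ into $b_i$ blocks. Each block has size $\ell+1$ for some $1\le\ell\le k$, and these values of $\ell$ sum to $m_i$. Let $\mathcal B$ be the set of all positions in blocks, over all queues.

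The other $c_i=n_i-m_i-b_i$ positions of queue $i$ form its reserve. By (1), $c_i\ge b_i\ge1$, so $n_i\le(k+1)b_i+c_i\le(k+2)c_i$.

*The weights.* For disjoint sets of positions $S$ and $S'$, let

$$D(S\mid S')=\mathbb E_Q\,\mathrm{KL}\big(Q(X_S\in\cdot\mid X_{S'})\,\big\|\,P(X_S\in\cdot)\big).$$

Because $P$ is a product measure, $D$ obeys the chain rule. It is nonnegative, and by convexity of KL it can only increase when $S'$ grows.

Let $e_i$ be a reserve position of queue $i$, and put $d_i=D(e_i\mid\mathcal B)$. By shuffle invariance, the choice of $e_i$ does not matter. Applying the chain rule and monotonicity to all reserve positions gives

$$\sum_ic_id_i\le\mathrm{KL}(Q\|P).$$

Set $w_i=143(k+1)^2d_i$. Then $\sum_in_iw_i\le C_k\mathrm{KL}(Q\|P)$.

Now let $e\in\mathcal B$ lie in queue $i$, and let $S'\subseteq\mathcal B\setminus\{e\}$. Swapping $e$ with $e_i$ shows that $D(e\mid S')=D(e_i\mid S')\le d_i$. So for a block $J$ of queue $i$ and any $U\subseteq\mathcal B\setminus J$, the chain rule gives

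$$D(J\mid U)\le(k+1)d_i. \tag{3}$$

*The honest dealer.* The weights do not depend on the algorithm, and $H^2$ is jointly convex. We may therefore fix the seed and assume that the algorithm is deterministic.

Serve its requests as follows. When it asks for arm $i$ and no dealt item of that arm is waiting, open the next block of queue $i$, apply $K$, and line up the $\ell$ outputs for service. If every block were opened, this would select $m_i$ distinct positions from each queue $i$, independently of the data. By shuffle invariance, the history has law $Q_Z$ when $X\sim Q$, and law $P_Z$ when $X\sim P$.

Let $J_t$ be the $t$-th block opened, $Y_t$ its output, and $U_t=\mathcal B\setminus(J_1\cup\dots\cup J_t)$. The block $J_t$ and the decision to stop are functions of $Y_{<t}$. After the algorithm stops, pad the sequence with constants. Let $R'$ be the joint law of $(X,Y_1,Y_2,\dots)$ when $X\sim Q$.

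*The biased dealer.* Define a second law $R$ by drawing $X\sim Q$ and then

$$Y_t\sim K_{q_t}(\cdot\mid X_{J_t}),\qquad q_t=Q(X_{J_t}\in\cdot\mid X_{U_t}).$$

Here $q_t$ is the conditional law under $Q$ for the fixed sets $J_t$ and $U_t$, and $K_{q_t}$ comes from Lemma 2.

We claim that under $R$, given $Y_{\le t}$, the unopened data $X_{U_t}$ has its unconditional law under $Q$. This is true for $t=0$. Assume it for $t-1$ and condition on $Y_{<t}$, which fixes $J_t$, say as a block of size $\ell+1$ in queue $i$.

Since $U_{t-1}=J_t\cup U_t$, the data $X_{U_t}$ has its $Q$-law, and given $X_{U_t}$ the block $X_{J_t}$ has law $q_t$. By Lemma 2, $Y_t$ then has law $\nu_i^\ell$ whatever the value of $X_{U_t}$. Thus $Y_t$ is independent of $X_{U_t}$ given $Y_{<t}$, which proves the claim for $t$.

The same step shows that $Y_t\sim\nu_i^\ell$ given $Y_{<t}$. Hence under $R$ the history has law $P_Z$.

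*Comparing the dealers.* Apply Lemma 1 to $R$ and $R'$. The first term, $X$, has the same law under both. Suppose step $t$ opens a block of queue $i$. By the claim, Lemma 2, the inequality $H^2\le\mathrm{KL}$ and (3),

$$\mathbb E_R[h_t^2\mid Y_{<t}]\le11(k+1)\,D(J_t\mid U_t)\le11(k+1)^2d_i .$$

At most $\bar L_i$ blocks of queue $i$ are opened. The history is a function of the $Y_t$, so data processing gives

$$H^2(P_Z,Q_Z)\le H^2(R,R')\le143(k+1)^2\sum_id_i\,\mathbb E_R\bar L_i=\sum_iw_i\,\mathbb E_P\bar L_i.\qquad∎$$

### Proofs of Theorems 2 and 3

**Lemma 3.** *In the setting of Theorem 1, let $A=\sum_iw_i\bar L_i$. For both $R=P$ and $R=Q$,*

$$\mathrm{TV}(P_Z,Q_Z)\le20\,\mathbb E_R\min\{1,\sqrt A\}.$$

*Proof.* By convexity we may again assume that the algorithm is deterministic. Fix $s\in(0,1]$ and put $x=s^2/4$. Stop the algorithm just before any pull that would take the running total of the weights above $x$. Let $Z'$ be the stopped history and $A'\le\min\{A,x\}$ its total weight.

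Write $h^2=H^2(P_{Z'},Q_{Z'})$. Theorem 1 gives $h^2\le\mathbb E_PA'$. The pointwise inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives

$$\mathbb E_PA'\le2\,\mathbb E_QA'+2xh^2\le2\,\mathbb E_QA'+h^2/2 .$$

So $h^2\le4\,\mathbb E_R\min\{A,x\}$ for either choice of $R$.

Let $\Lambda$ be the density, relative to $R_Z$, of the absolutely continuous part of the other law of $Z$. Define $\Lambda'$ in the same way for $Z'$. The event $\{A\le x\}$ is determined by $Z'$, and on it $Z=Z'$. Hence $\Lambda=\Lambda'$ on this event. Using $1-\Lambda'\le2(1-\sqrt{\Lambda'})$ and Markov's inequality,

$$R(1-\Lambda>s)\le R(A>x)+R\big((1-\sqrt{\Lambda'})^2>x\big)\le R(A>x)+\frac{h^2}x\le5\,\mathbb E_R\min\Big\{1,\frac{4A}{s^2}\Big\}.$$

Finally, $\mathrm{TV}(P_Z,Q_Z)=\int_0^1R(1-\Lambda>s)\,ds$, and $\int_0^1\min\{1,4A/s^2\}\,ds\le\min\{1,4\sqrt A\}$. ∎

Let $g$ be any $[0,1]$-valued function of a replay's history, and let $t(X)$ be a shuffle-invariant threshold. Suppose the event

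$$\mathcal E=\{\widehat{\mathbb E}g-\mathbb E_Pg>t(X)\}$$

has probability at least $e^{-u}$. Then $Q=P(\cdot\mid\mathcal E)$ is shuffle-invariant, $\mathrm{KL}(Q\|P)\le u$, and

$$\mathbb E_Qg-\mathbb E_Pg>\mathbb E_Q\,t(X). \tag{4}$$

The weights of Theorem 1 satisfy $w_i\le C_ku\lambda_i/n_i$ for some probability vector $\lambda$. Therefore

$$H^2(P_Z,Q_Z)\le C_k\rho u,\qquad\min\{1,\sqrt A\}\le\sqrt{C_k}\min\Big\{1,\Big(u\sum_i\lambda_i\frac{\bar L_i}{n_i}\Big)^{1/2}\Big\}. \tag{5}$$

Each of the following four thresholds contradicts (4), so for each of them $P(\mathcal E)<e^{-u}$.

1. $t=\sqrt{C_k\rho u}$. The left side of (4) is at most $\mathrm{TV}(P_Z,Q_Z)\le H(P_Z,Q_Z)\le t$.

2. $t=2\sqrt{C_k\rho u\operatorname{Var}_Pg}+C_k\rho u$. Let $p$ and $q$ be densities of $P_Z$ and $Q_Z$, and let $g_0=g-\mathbb E_Pg$. By Cauchy–Schwarz,
$$\int g_0(q-p)=\int g_0(\sqrt q-\sqrt p)^2+2\int g_0\sqrt p\,(\sqrt q-\sqrt p)\le H^2+2H\sqrt{\operatorname{Var}_Pg}\le t .$$

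3. $t=20\sqrt{C_k}\,\kappa_n(u)$. Use Lemma 3 with $R=P$, then (5). Under $P$ a replay is a halted online run, so we may take $\bar L_i\le L_i$.

4. $t(X)=20\sqrt{C_k}\,\hat\kappa_n(u)$. By (5), $\widehat{\mathbb E}\min\{1,\sqrt A\}\le\sqrt{C_k}\,\hat\kappa_n(u)$ for every log. Lemma 3 with $R=Q$ then gives $\mathrm{TV}(P_Z,Q_Z)\le\mathbb E_Qt(X)$.

For Theorem 2, apply the smallest of the first three thresholds to $g=\bar f$ and to $g=1-\bar f$.

For Theorem 3, let $f^+=\bar f+\mathbf 1\{\text{the replay halts}\}$. Then $\mathbb E_P\bar f\le\theta\le\mathbb E_Pf^+$ and $\widehat{\mathbb E}f^+=\hat\theta+\hat\pi$. Apply the fourth threshold to $g=\bar f$ and to $g=1-f^+$. ∎

### Proof of Theorem 4

**Lemma 4.** *For each arm let $\xi_i$ be a function with $|\xi_i|\le1$ that has mean zero and variance at least $v>0$ under $\nu_i$. Let $d\nu_i'=(1+\epsilon_i\xi_i)\,d\nu_i$ with $0\le\epsilon_i\le1$, and put $A=\sum_i\epsilon_i^2L_i$. Let $\Delta$ be the total variation distance between the laws of the history in $\nu$ and $\nu'$. Then for $0<s\le1$,*

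$$\Pr\nolimits_\nu(A\ge s^2)\le\frac{20\Delta}{vs}.$$

*Proof.* The likelihood ratio $\Lambda_t=\prod_{j\le t}(1+\epsilon_{I_j}\xi_{I_j}(r_j))$ is a martingale under $\nu$, and $\mathbb E|\Lambda_T-1|=2\Delta$. Let $G=\{\max_t|\Lambda_t-1|<s/2\}$. Doob's inequality gives $\Pr(G^c)\le4\Delta/s$.

Let $\Phi(z)=z^2$ for $|z|\le s$, and $\Phi(z)=2s|z|-s^2$ otherwise. This function is convex and at most $2s|z|$. The remainder $\Phi(z+y)-\Phi(z)-\Phi'(z)y$ is always nonnegative, and it is at least $\min\{y^2,s^2/4\}$ when $|z|<s/2$.

Take $z=\Lambda_{t-1}-1$ and $y=\Lambda_t-\Lambda_{t-1}$. When $|z|<s/2$ we have $\Lambda_{t-1}\ge1/2$, so the remainder is at least $\frac14\xi_{I_t}(r_t)^2\min\{\epsilon_{I_t}^2,s^2\}$. Summing conditional expectations gives

$$4s\Delta\ge\mathbb E\Phi(\Lambda_T-1)\ge\frac v4\,\mathbb E\Big[\mathbf 1_G\sum_t\min\{\epsilon_{I_t}^2,s^2\}\Big]\ge\frac{vs^2}4\Pr(G,\ A\ge s^2).$$

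Add the two probability bounds and use $v\le1$. ∎

*A two-point reduction.* Let $\lambda$ attain the maximum defining $\kappa=\kappa_m(u)$, and set $\epsilon_i^2=\min\{1,u\lambda_i/m_i\}$. Then $\kappa=\mathbb E\min\{1,\sqrt A\}>0$. For $\nu'$ as in Lemma 4, we have $\mathrm{KL}(\nu_i'\|\nu_i)\le\chi^2(\nu_i'\|\nu_i)\le\epsilon_i^2$. So the two laws $P$ and $P'$ of the log satisfy $\mathrm{KL}(P'\|P)\le u$.

The score $f=\mathbf 1\{\Lambda_T>1\}$ has expectations that differ by $\Delta$ in the two environments. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P'\|P)}$ for every event $\mathcal E$. Apply it to the event that the estimate exceeds the midpoint of the two expectations. In one of the two environments, the evaluator errs by at least $\Delta/2$ with probability at least $e^{-u}/4$.

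*Part (b).* Let $\xi_i$ be the reward minus its mean. By Lemma 4,

$$\kappa=\int_0^1\Pr(A\ge s^2)\,ds\le\frac\kappa2+\frac{20\Delta}v\log\frac2\kappa .$$

Hence $\Delta/2\ge v\kappa/(80\log(2/\kappa))$.

*Part (a): digits that the algorithm almost ignores.* Let $F_i$ be the distribution function of $\nu_i$. Since $\nu_i$ has no atoms, $F_i(r)$ is uniform and determines $r$ almost surely. For an integer $p$, write $2^pF_i(r)=V+W$ with $V$ an integer and $W\in[0,1)$. Then $V$ and $W$ are independent and uniform.

Given probability densities $h_1,\dots,h_N$ on $[0,1)$, all bounded by a number $M$, define $d\nu_i^h=h_i(W)\,d\nu_i$. Under $\nu_i^h$, the variable $V$ is still uniform and independent of $W$. In particular, each distribution function changes by at most $2^{-p}$.

For each fixed sequence of earlier arms, ALG's next choice is a finite-valued measurable function of the seed and the earlier rewards. By martingale convergence, it agrees with a function of the seed and the earlier $V$'s outside a set whose product measure tends to zero as $p\to\infty$. These functions define an algorithm $\mathrm{ALG}_p$ that ignores the $W$'s.

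There are finitely many arm sequences, and passing to $\nu^h$ multiplies the measure of each exceptional set by at most $M^T$. So for fixed $M$, the histories of ALG and $\mathrm{ALG}_p$ agree with probability $1-o(1)$, uniformly in $h$. The arm sequence of $\mathrm{ALG}_p$ has the same law in every $\nu^h$. Therefore the law of ALG's arm sequence changes by $o(1)$, which gives the required closeness once $p$ is large.

*Part (a): the sampling term.* Let $\xi_i=1$ if $W<1/2$ and $\xi_i=-1$ otherwise. Then $\nu'$ has the form $\nu^h$ with $M=2$.

Run $\mathrm{ALG}_p$ in $\nu$, and condition on the seed and the $V$'s. The arm sequence and $A$ are now fixed, and the observed values of $\xi$ are independent fair signs. If $A>0$, apply Lemma 4 to this fixed sequence with $v=1$ and $s=\min\{1,\sqrt A\}$. It shows that the conditional mean of $\frac12|\Lambda_T-1|$ is at least $\min\{1,\sqrt A\}/20$. The same bound is trivial if $A=0$.

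Averaging and returning to ALG gives $\Delta\ge\kappa/20-o(1)$. The two-point reduction then forces an error of at least $\kappa/40-o(1)$ with probability at least $e^{-u}/4$.

*Part (a): the overflow term.* Fix $\zeta\in(0,1/2)$, and let $\mathbb F$ be a finite field whose size $M$ satisfies $\sum_i((m_i+1)^2+1)/M\le\zeta$. Cut $[0,1)$ into $M^2$ equal intervals indexed by $\mathbb F^2$, so that $W$ gives every reward a label $(x,y)$.

For polynomials $g_i$ over $\mathbb F$ of degree less than $m_i$, take $h_i=M\,\mathbf 1\{y=g_i(x)\}$. Let $f=1$ if some arm $i$ is pulled more than $m_i$ times and its first $m_i+1$ labels lie on the graph of a polynomial of degree less than $m_i$. Otherwise let $f=0$.

In $\nu$, the first $m_i+1$ labels of arm $i$ repeat an $x$ with probability at most $(m_i+1)^2/M$. If they do not, they lie on such a graph with probability $1/M$. Thus $\theta(\nu)\le\zeta$. In each $\nu^h$, the score is exactly the indicator of overflow, so $\theta(\nu^h)\ge\pi-\zeta$ once $p$ is large.

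Now draw the $g_i$ independently and uniformly. The values of $g_i$ at $m_i$ distinct points are independent and uniform. So the resulting mixture law of the log coincides with $P$ on the event that no queue repeats an $x$, and the two laws are within $\zeta$ in total variation. Consider the event that the estimate exceeds $\pi/2$. Either in $\nu$ or in some $\nu^h$, the evaluator errs by at least $\pi/2-\zeta$ with probability at least $(1-\zeta)/2\ge e^{-u}/4$.

Finally, $\max\{\kappa/40,\pi/2\}\ge(\kappa+\pi)/42>(\kappa+\pi)/50$. Use whichever construction gives the larger bound, with $\zeta$ small and then $p$ large. ∎

### Proof of Proposition 5

Place $3^d$ Bernoulli$(1/2)$ arms at the leaves of a ternary tree of depth $d$, each with a queue of length $n$. ALG evaluates a leaf by pulling its arm $n$ times and taking the parity of the rewards. It evaluates an internal node by evaluating two randomly chosen children, then the third only if they disagree, and returning the majority. Let $f$ be the value of the root. Take $T=n3^d$, and spend any remaining pulls on one extra arm with a constant reward and a queue of length $\lceil T(6/5)^d\rceil$.

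Every node's value is a fair bit. Given that a node is evaluated, each of its children is evaluated with probability $\frac23+\frac13\cdot\frac12=\frac56$, independently of that child's subtree. Each leaf is therefore read with probability $(5/6)^d$, so $\rho\le(5/6)^d$. No arm is requested more often than its queue allows.

Shuffling does not change the parity of a queue, so every replay on a given log has the same score. Hence $\hat\theta\in\{0,1\}$, while $\theta=1/2$. ∎
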